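# Exact convergence ratios of modified quasi-Newton methods at corank-one minimizers of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified quasi-Newton equation of Zhang and Xu uses function values to correct the gradient difference along a vector parameter $u$. Its superlinear convergence theory needs a positive-definite Hessian at the minimizer. We study smooth convex functions for which this Hessian has rank $n-1$ and the growth along its null direction has finite order $p$. Take unit steps, let $u$ be the step, and use the Hessian at the starting point for the first two steps. If $p\le 38$, every Broyden-family method with bounded parameters then converges from all but a vanishing fraction of a small level set, with a linear ratio strictly smaller than that of Newton's method. For $p=4$ the ratio is $0.6497$, against $2/3$ for Newton's method and $0.7549$ for the usual quasi-Newton equation. The number 38 is sharp for sequences along which $\|\nabla f\|^2=o(f-f^*)$. Whatever symmetric update is used, no such unit-step sequence converges Q-superlinearly, and for $p\ge40$ none has a Q-factor as small as Newton's. We also determine which multiples of the correction improve on Newton's ratio for every $p$.

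*Keywords:* Modified quasi-Newton equation; Broyden family of updates; Singular Hessian; Linear convergence; Lower bound

## 1. Introduction

We consider the problem $\min f(x)$, $x\in\mathbb R^n$, and quasi-Newton iterations with unit steps,

$$B_k\delta_k=-g_k,\qquad x_{k+1}=x_k+\delta_k. \tag{1}$$

Here $g$ and $G$ are the gradient and Hessian of $f$, and $f_k=f(x_k)$, $g_k=g(x_k)$, $y_k=g_{k+1}-g_k$. The symmetric matrices $B_k$ satisfy the *modified quasi-Newton equation*

$$B_{k+1}\delta_k=\hat y_k,\qquad \hat y_k=y_k+\omega\frac{\theta_k}{\delta_k^Tu_k}u_k,\qquad \theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^T\delta_k. \tag{2}$$

The standard way to meet (2) is an update from the Broyden family,

$$B_{k+1}=B_k-\frac{B_k\delta_k\delta_k^TB_k}{\delta_k^TB_k\delta_k}+\frac{\hat y_k\hat y_k^T}{\delta_k^T\hat y_k}+\mu_k(\delta_k^TB_k\delta_k)\,w_kw_k^T,\qquad w_k=\frac{\hat y_k}{\delta_k^T\hat y_k}-\frac{B_k\delta_k}{\delta_k^TB_k\delta_k}. \tag{3}$$

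The values $\mu_k=0$ and $\mu_k=1$ give the BFGS and DFP updates.

The weight $\omega=0$ gives the usual quasi-Newton equation, and $\omega=1/3$ gives the equations of Yuan [12] and of Wei, Li and Qi [11]. The weight $\omega=1$ is that of Zhang and Xu [14]. They recommend $u_k=y_k$, a choice related to the update of Biggs [1]. The choice $u_k=\delta_k$ is due to Zhang, Deng and Chen [13].

Zhang and Xu show that $\omega=1$ reduces the error in the curvature along $\delta_k$ from $O(\|\delta_k\|^3)$ to $O(\|\delta_k\|^4)$. They also prove local superlinear convergence of the modified BFGS and DFP methods when $G^*=G(x^*)$ is positive definite at the minimizer $x^*$. In that case $\theta_k/\delta_k^Ty_k\to0$, and the usual methods are superlinear as well. When $G^*$ is singular, the correction need not fade, and it can change the rate of convergence.

Newton's method at singular solutions has been analysed by Reddien [9] and by Griewank and Osborne [4], among others. The known ratios of secant-type methods are worse than Newton's. Decker and Kelley [2] found the ratio $(\sqrt5-1)/2$ for Broyden's method on problems where Newton's ratio is $1/2$; see also Mannel [7]. For minimizing $t^p$, Newton's ratio is

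$$\nu=\frac{p-2}{p-1},$$

whereas the secant method has the larger ratio defined by $r^{p-1}+r^{p-2}=1$ (see [3]). Jin, Ren, Ho and Mokhtari [5] obtained this same ratio for the BFGS method on a $p$th power of a Euclidean residual norm, starting from the exact Hessian.

Our purpose is to find how far the convergence results of [14] extend to singular minimizers. We assume that $f$ is smooth and convex, that $G^*$ has rank $n-1$, and that $f$ grows like $t^p$ along the null direction. We call a sequence $x_k\to x^*$, $x_k\ne x^*$, *singular* if

$$\|g_k\|^2=o(f_k-f(x^*)).$$

Its *Q-factor* is $\limsup\|x_{k+1}-x^*\|/\|x_k-x^*\|$. The results are as follows.

* Let $\omega=1$, $u_k=\delta_k$ and $p\le38$. With $B_0=B_1=G(x_0)$ and bounded $\mu_k$, the iterates form a singular sequence whose error ratio tends to an explicit number smaller than $\nu$. This holds for all but a vanishing fraction of the starting points in a small level set (Theorem 4.2).
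* The same ratio is reached with $u_k=y_k$ when $B_1$ is suitably scaled down (Theorem 4.3). On a model problem, this choice cannot combine that behaviour with matrices close to $G^*$, unless the iterates eventually lie on the null line (Proposition 5.3).
* For $\omega=1$, either choice of $u_k$ and any symmetric update, no singular sequence is Q-superlinear. If $p\ge40$, every singular sequence has Q-factor larger than $\nu$ (Theorem 5.1).
* With $u_k=\delta_k$ and the initialization above, the weights $\omega\ge0$ that give singular sequences with ratio below $\nu$ for every $p$ are exactly those with $14/15<\omega\le\omega_\infty\approx0.9922$ (Corollary 5.2).

The comparison is with Newton's method itself; accelerated versions can be superlinear on some singular problems [6]. Our lower bounds concern Q-factors, and we do not treat corank two or more. Studying an iteration through the ratios of consecutive errors is a classical device for multiple zeros [3,10]. We combine it with an anisotropic scaling that controls the remaining $n-1$ variables and the whole matrix $B_k$.

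The scaled iteration is derived in Section 2, and its scalar part is studied in Section 3. Local convergence is proved in Section 4 and the lower bounds in Section 5. Section 6 gives numerical values. Norms are Euclidean unless stated otherwise.

## 2. Deriving the scaled iteration

The following assumptions hold throughout.

(A1) *The function $f$ is $C^\infty$ and convex in a neighbourhood of a minimizer $x^*$, and $G^*$ has rank $n-1$.*

(A2) *Along the line through $x^*$ in the null direction of $G^*$, the function $f-f(x^*)$ has a zero of finite order $p$ at $x^*$.*

Then $p$ is even and $p\ge4$. Given (A1), assumption (A2) holds whenever $f$ is analytic and $x^*$ is an isolated minimizer. We put

$$m=p-1,\qquad q=p/2,\qquad\text{so that}\quad \nu=1-1/m.$$

The methods considered are invariant under translations, rotations and positive scalings of $f$. We may therefore assume that $x^*=0$, $f(0)=0$, $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$, and

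$$G^*=\operatorname{diag}(0,A),\qquad f(t,0)=t^p/p+O(t^{p+1}),$$

with $A$ positive definite. For $\varepsilon\ne0$ let

$$S_\varepsilon=\operatorname{diag}(\varepsilon,\varepsilon^qA^{-1/2}),\qquad F_\varepsilon(\tau,\zeta)=\varepsilon^{-p}f(S_\varepsilon(\tau,\zeta)).$$

**Lemma 2.1.** *The function $(\varepsilon,\tau,\zeta)\mapsto F_\varepsilon(\tau,\zeta)$ extends smoothly to a neighbourhood of $\{0\}\times\mathbb R^n$, with*

$$F_0(\tau,\zeta)=\tau^p/p+\|\zeta\|^2/2.$$

*Moreover, as $x\to0$,*

$$f(x)=(1+o(1))\left(t^p/p+z^TAz/2\right),\qquad g(x)=(0,Az)+o(|t|^q+\|z\|). \tag{4}$$

**Proof.** Taylor's formula in $z$ gives

$$f(t,z)=t^p\alpha(t)+z^T\ell(t)+\tfrac12z^TC(t,z)z,$$

where $\alpha,\ell,C$ are smooth, $\alpha(0)=1/p$, $\ell(0)=0$ and $C(0,0)=A$. Substitute $z=-\lambda\ell(t)$ with a small fixed $\lambda>0$. Since $f\ge0$, we get $\|\ell(t)\|^2=O(t^p)$. Hence $\ell(t)=t^q\ell_1(t)$ with $\ell_1$ smooth, and $F_\varepsilon$ extends smoothly with

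$$F_0(\tau,\zeta)=\tau^p/p+\tau^q\zeta^TA^{-1/2}\ell_1(0)+\|\zeta\|^2/2.$$

As a limit of convex functions, $F_0$ is convex on $\mathbb R^n$. Thus

$$\partial_\tau^2F_0(1,\zeta)=m+q(q-1)\zeta^TA^{-1/2}\ell_1(0)\ge0$$

for all $\zeta$, which forces $\ell_1(0)=0$. So $\ell(t)=O(t^{q+1})$, and (4) follows from the expansion of $f$. □

For $x=(t,z)$ with $t\ne0$ we write $x=S_t(1,\zeta)$, that is, $\zeta=t^{-q}A^{1/2}z$. By (4), a sequence $x_k\to0$ is singular if and only if $t_k\neq0$ for large $k$ and $\zeta_k\to0$. In that case $\|x_k\|=(1+o(1))|t_k|$.

Starting points will be taken from the sets

$$\mathcal V(K)=\{x:\ t\ne0,\ \|\zeta\|\le K\}.$$

These sets exhaust the small level sets in the following sense:

$$\lim_{K\to\infty}\ \lim_{c\downarrow0}\ \frac{\operatorname{vol}(\mathcal V(K)\cap\{f\le c\})}{\operatorname{vol}\{f\le c\}}=1. \tag{5}$$

Level sets are taken within a fixed small neighbourhood of $0$. To see (5), apply $S_\varepsilon^{-1}$ with $\varepsilon=c^{1/p}$. By (4), the image of $\{f\le c\}$ converges in measure to the bounded set $\{F_0\le1\}$. The image of $\mathcal V(K)$ is $\{\tau\ne0,\ \|\zeta\|\le K|\tau|^q\}$, and these sets increase to $\{\tau\ne0\}$.

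We now scale the matrix as well. For a pair $(x,B)$ with $t\neq0$ and $B$ positive definite, write

$$\bar B=t^{-p}S_tBS_t,\qquad \bar B^{-1}=\begin{pmatrix}1-a&b^T\\ b&D\end{pmatrix},\qquad v=(\zeta,b).$$

We call $Z=(t,a,v,D)$ the *state* of the pair. The quantities of one step are scaled by

$$\bar\delta=S_t^{-1}\delta,\quad \bar g=t^{-p}S_tg,\quad \bar y=t^{-p}S_ty,\quad \tilde y=t^{-p}S_t\hat y,\quad \bar\theta=t^{-p}\theta.$$

They obey (1)–(3) for the function $F_t$ at the point $(1,\zeta)$, with $\tilde y$ in place of $\hat y$. The vector parameter becomes any nonzero multiple $\bar u$ of $S_tu$. We take

$$\bar u=\operatorname{diag}(1,t^{p-2}A^{-1})\,\bar\delta\quad\text{if }u=\delta,\qquad\qquad \bar u=\bar y\quad\text{if }u=y. \tag{6}$$

For $|a|<1$ define

$$P(a)=\frac{a^{p-2}}{1-a^m},\qquad T(a)=\frac3p\left(m\,\frac{1+a^m}{1-a^m}-\frac{1+a}{1-a}\right),\qquad \beta(a)=1-\omega T(a).$$

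Where $\beta(a)\ne0$, let

$$R(a)=1-\frac{(1-a)P(a)}{\beta(a)}.$$

For a step of $F_0$ from $(1,0)$ to $(a,0)$, direct substitution gives

$$\bar\delta=(a-1,0),\qquad \bar y=(a^m-1,0),\qquad \bar\theta=-T(a)\,\bar\delta^T\bar y,\qquad \tilde y=\beta(a)\bar y. \tag{7}$$

**Lemma 2.2.** *Let $u=\delta$ or $u=y$, and let $M,d>0$. Suppose that $a^\circ$ and $R(a^\circ)$ lie in $(0,1)$. One step of (1)–(3) defines a map $Z\mapsto Z_+$ which extends to a neighbourhood of $(0,a^\circ,0,dI)$, smoothly in $Z$ and in $\mu\in[-M,M]$. In this neighbourhood,*

$$t_+=\big(a+O(|t|+\|v\|)\big)\,t,\qquad (0,a,0,D)\mapsto(0,R(a),0,D). \tag{8}$$

*If $a^\circ=r$ is a fixed point of $R$, the derivative of $v_+$ with respect to $v$ at $(0,r,0,dI)$ is*

$$J=r^{-q}\begin{pmatrix}(1-d)I&-I\\ \kappa dI&\kappa I\end{pmatrix},\qquad \kappa=\begin{cases}r(1-d),&u=\delta,\\ r(1-P(r)d),&u=y.\end{cases} \tag{9}$$

**Proof.** Subscripts 1 and 2 denote the two blocks of a vector. Let $U$ be the update (3) of $\bar B$, and put $\lambda=1+\bar\delta_1$. Passing to the scaling at the new point gives

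$$t_+=\lambda t,\qquad \zeta_+=\lambda^{-q}(\zeta+\bar\delta_2),\qquad \bar B_+^{-1}=\operatorname{diag}(\lambda^{q-1},I)\,U^{-1}\operatorname{diag}(\lambda^{q-1},I). \tag{10}$$

At $t=0$ we have $\bar g=(1,\zeta)$, so

$$\bar\delta=(a-1-b^T\zeta,\ -D\zeta-b).$$

If also $v=0$, then (7) applies, and $\beta(a)>0$ because $R(a)<1$. The vector $w$ in (3) vanishes, and

$$U=\operatorname{diag}\left(\frac{\beta(a)(1-a^m)}{1-a},\ D^{-1}\right)$$

for every $\mu$. All denominators are nonzero and $U$ is positive definite. Smoothness now follows from Lemma 2.1 and (6), and (8) follows from (10).

It remains to linearize in $v$ at $(0,r,0,dI)$, where $\beta(r)=P(r)$. To first order, $\zeta_+=r^{-q}((1-d)\zeta-b)$. By (6), to first order $\tilde y_2=\gamma\bar\delta_2$, where $\gamma=1$ if $u=\delta$ and $\gamma=P(r)$ if $u=y$.

Let $b'$ be the lower left block of $U^{-1}$. At $v=0$ we have $b'=0$ and $\tilde y_1=-r^{p-2}$. The second block of $U^{-1}\tilde y=\bar\delta$ therefore reads, to first order,

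$$-r^{p-2}b'+d\gamma\bar\delta_2=\bar\delta_2.$$

Hence, to first order, $b_+=r^{q-1}b'=r^{1-q}(1-\gamma d)(d\zeta+b)$. This proves (9). □

## 3. Properties of the scalar iteration

In this section we study the map $R$ on $(0,1)$. Put $h=1/m$, $r=e^{-2hs}$ with $s>0$, and $L(s)=\coth s-1/s$. Then

$$P(r)=\frac{e^{2hs}}{e^{2s}-1},\qquad T(r)=\frac{3W}{1+h},\qquad W=\coth s-h\coth hs=L(s)-hL(hs). \tag{11}$$

We have $W\to0$ as $s\to0$, and $W_s=h^2/\sinh^2hs-1/\sinh^2s>0$. Thus $T$ is positive and decreasing on $[0,1)$. Define

$$\Omega_p(r)=\frac{1-P(r)}{T(r)},\qquad \omega_p=\max_{0\le r<1}\Omega_p(r).$$

The maximum exists, because $\Omega_p$ is negative near 1 and $\Omega_p(0)=p/(3p-6)\in(0,2/3]$. Since

$$R(r)-r=\frac{(1-r)T(r)}{\beta(r)}\,(\Omega_p(r)-\omega), \tag{12}$$

the fixed points of $R$ in $(0,1)$ are the roots of $\Omega_p(r)=\omega$. When there are such roots, $r_-$ denotes the smallest and $r_+$ the largest.

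**Lemma 3.1.** *Let $0\le\omega<\omega_p$. Then $R$ has one or two fixed points in $(0,1)$, and $|R'(r_+)|<1$. The orbit of each $a\in[\nu,1)$ under $R$ stays in $(0,1)$ and tends to $r_+$. Furthermore, $r_+<\nu$ if and only if $\omega>\Omega_p(\nu)$.*

**Proof.** Use the variable $\xi=1/a-1$, and let $\xi_+$ and $\xi_N=1/(m-1)$ correspond to $r_+$ and $\nu$. Integration by parts gives

$$\delta_k^T\hat y_k=\int_0^1\big(1+\omega(3-6s)\big)\,\delta_k^TG(x_{k+1}-s\delta_k)\delta_k\,ds.$$

Applied to the step (7), this yields

$$\frac{\beta(a)}{(1-a)P(a)}=m\int_0^1\big(1+\omega(3-6s)\big)(1+s\xi)^{m-1}ds.$$

So $R$ becomes the map $\xi\mapsto1/\psi(\xi)$, where

$$\psi(\xi)=m-1+m\sum_{j=1}^{m-1}c_j\binom{m-1}{j}\xi^j,\qquad c_j=\frac{j+2-3\omega j}{(j+1)(j+2)}.$$

Also, $\xi\psi(\xi)-1=T(a)(\Omega_p(a)-\omega)/(aP(a))$.

The coefficients of $\psi$ change sign at most once, from positive to negative. By Descartes' rule, each of $\psi'$ and $(\xi\psi)'$ has at most one positive zero, where it passes from positive to negative. Three facts follow:

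* $\xi\psi=1$ has one or two positive roots;
* $(\xi\psi)'>0$ on $[0,\xi_+]$;
* the minimum of $\psi$ on a compact subinterval of $[0,\infty)$ is attained at an endpoint.

For $0\le\xi\le\xi_N$ we have $\binom{m-1}{j}\xi^j\le1/j!$. Since $m\ge3$, the following estimates hold on this interval:

$$\psi-\xi\psi'\ge m-1-m\sum_{j\ge2}\frac{j-1}{(j+1)!}=m-1-(3-e)m>0, \tag{13}$$

$$\psi+\xi\psi'\ge m-1-m\sum_{j\ge2}\frac{2(j-1)}{(j+2)\,j!}=m-1-(2e-5)m>0\qquad\text{if }\omega\le1. \tag{14}$$

If $\omega\le2/3$, then

$$\psi(\xi_N)-\psi(0)\ge m\Big(\frac16-\sum_{j\ge3}\frac{j-2}{(j+2)!}\Big)>0.$$

As $\xi_N\psi(0)=1$, this gives $\xi_+<\xi_N$. If $\omega\ge1$, then $\psi$ is strictly decreasing, so $\xi\psi<1$ on $[0,\xi_N]$ and $\xi_+>\xi_N$.

Let $\bar\xi=\max\{\xi_+,\xi_N\}$. We claim that $|\xi\psi'|<\psi$ on $[0,\bar\xi]$. If $\xi_+<\xi_N$, then $\omega<1$, and (13) and (14) apply. If $\xi_+\ge\xi_N$, then $\omega>2/3$, so $c_j\le0$ for $j\ge2$ and $\psi-\xi\psi'>0$ for all $\xi\ge0$. In this case we already know that $(\xi\psi)'>0$ on $[0,\bar\xi]$. The claim follows.

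Both $\psi(0)$ and $\psi(\bar\xi)$ are at least $1/\bar\xi$. Hence $1/\psi$ maps $(0,\bar\xi]$ into itself. In the variable $\ln\xi$ its derivative is $-\xi\psi'/\psi$, so it is a contraction there. This proves the statements on $R'(r_+)$ and on the orbits.

Finally, $\omega>\Omega_p(\nu)$ means $\xi_N\psi(\xi_N)<1$. For $\omega\le1$ this is equivalent to $\xi_+>\xi_N$, by (14). For $\omega\ge1$ both statements hold. □

The next lemma collects three estimates at Newton's ratio. We use the standard facts that $\nu^m<1/e<\nu^{m-1}$ and that $\nu^{m-1}$ decreases with $m$.

**Lemma 3.2.** *For every even $p\ge4$:*

(a) *$\Omega_p(\nu)\le14/15$, with equality for $p=4$;*

(b) *$T\ge15/14$ on $[-\nu,0]$;*

(c) *$r^m+r^{q-1}<1$ for $0<r\le\nu$.*

**Proof.** (a) With $E=\nu^{m-1}$,

$$\Omega_p(\nu)=\frac{(1+h)(1-(2-h)E)}{3(1-h)((3-h)E-1)},$$

and the denominator is positive because $T(\nu)>0$. The assertion is thus equivalent to

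$$E\,(52-51h+9h^2)\ge19-9h.$$

For $h=1/3$ both sides equal 16. Let $h\le1/5$. From $\ln E=-1+\sum_{j\ge1}h^j/(j(j+1))$ we get $eE\ge1+h/2+7h^2/24$. Therefore

$$eE\,(52-51h+9h^2)\ge52-25h-\tfrac43h^2-\tfrac{83}8h^3\ge51.86-25h>2.72\,(19-9h),$$

which suffices because $e<2.72$.

(b) We have $T(-e^{-2s})=3(m\tanh ms-\tanh s)/(m+1)$. Its derivative in $s$ has the sign of $m-\cosh ms/\cosh s$, which is decreasing. So the minimum of $T$ on $[-\nu,0]$ is attained at an endpoint. Now $T(0)\ge3/2$, and

$$T(-\nu)=\frac3{m+1}\left(m\,\frac{1-\nu^m}{1+\nu^m}-\frac1{2m-1}\right).$$

This equals $15/14$ for $m=3$. For $m\ge5$ it exceeds $3(0.46m-1/9)/(m+1)>1.09$.

(c) It suffices to take $r=\nu$. The sum is $26/27$ for $p=4$ and $0.96768$ for $p=6$. For $p\ge8$ it is less than $1/e+(6/7)^3<1$. □

We now decide for which orders $p$ the weight $\omega=1$ admits a fixed point.

**Theorem 3.3.** *The numbers $\omega_p$ decrease strictly with $p$, and their limit is*

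$$\omega_\infty=\max_{s>0}\frac{e^{2s}-2}{3(e^{2s}-1)L(s)}>0.992.$$

*For $p\le38$ we have $\omega_p\ge\Omega_p(4^{-1/m})>1$. For $p\ge40$ we have $\omega_p<1$.*

**Proof.** *Monotonicity.* We use Lazarević's inequality $\sinh^3x>x^3\cosh x$ for $x>0$. It holds because the derivative of $\sinh x\,\cosh^{-1/3}x$ is $\frac23\cosh^{2/3}x+\frac13\cosh^{-4/3}x>1$.

The inequality says that $L''<0$. Since $L(0)=0$, the function $L(x)-xL'(x)$ is nonnegative and increasing, and $L(\lambda x)\ge\lambda L(x)$ for $0\le\lambda\le1$. By (11),

$$sW_s\le W\le(1-h^2)L(s). \tag{15}$$

Together with the arithmetic–geometric mean inequality, Lazarević's inequality also gives

$$(xL(x))'-L(2x)=\frac{x}{2\sinh^2x}\left(\frac{\tanh x}{x}+\frac{\sinh^2x}{x^2}-2\right)>0.$$

Taking $x=hs$, we obtain

$$-W_h>L(2hs)\ge2hL(s)\qquad(0<h\le1/3). \tag{16}$$

Now treat $h$ as a real variable, and hold the value $P\in(0,1]$ in (11) fixed. Then $s$ is a smooth function of $h\in[0,1/3]$, with

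$$0<\frac{ds}{dh}=\frac{s}{e^{2s}/(e^{2s}-1)-h}<\frac s{1-h}.$$

For $h>0$, (15) and (16) give

$$\frac{1+h}3\,\frac{dT}{dh}=W_s\frac{ds}{dh}+W_h-\frac W{1+h}\le\frac{2hW}{1-h^2}+W_h\le2hL(s)+W_h<0.$$

Thus $(1-P)/T$ increases strictly with $h$ for fixed $P\in(0,1)$. The same is true at $P=0$, where its value is $(1+h)/(3-3h)$.

The number $\omega_p$ is the maximum of $(1-P)/T$ over $P\in[0,1]$, so it decreases strictly with $p$. By Dini's theorem, these functions of $P$ converge uniformly as $h\downarrow0$. This gives the formula for $\omega_\infty$, and $s=\ln2$ gives the lower bound $0.992$.

*The case $p\le38$.* Taking $s=\ln2$ in (11), we get

$$\Omega_p(4^{-h})=\frac{(1+h)(3-4^h)}{15-9h\coth(h\ln2)}.$$

The numerator is concave in $h$. Its values at $h=1/37$ and $h=1/5$ are $2.01484\ldots$ and $2.01659\ldots$. The denominator is positive and decreasing, and its value at $h=1/37$ is $2.01422\ldots$. So the quotient exceeds 1 for $6\le p\le38$. For $p=4$ it equals $1.054\ldots$.

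*The case $p\ge40$.* By monotonicity it suffices to take $p=40$. The inequality $\Omega_{40}<1$ on $[0,1)$ is equivalent to the positivity there of

$$N(r)=40(1-r)(1-r^{39})\big(T(r)+P(r)-1\big)=74-80r+r^{38}(40+120r-154r^2).$$

We have

$$N''(r)=r^{36}(56240+177840r-240240r^2).$$

So $N$ is convex on $[0,\hat r]$ and concave on $[\hat r,1]$, for some $\hat r\in(0.965,1)$. From $0.965^{36}=0.277321333\ldots$ we find

$$N(0.965)>4.8\times10^{-5},\qquad 0<N'(0.965)<0.25,\qquad N''>1100\ \text{ on }[0.964,0.965].$$

The minimum of $N$ on $[0,\hat r]$ is therefore attained in $[0.964,0.965]$, and it is at least

$$4.8\times10^{-5}-0.25^2/2200>0.$$

Concavity and $N(1)=0$ then give $N>0$ on $[\hat r,1)$. □

## 4. Local convergence property

We return to the $n$-dimensional iteration. The block $D$ of the state is not attracted to any particular value, so we must also bound its total drift.

**Lemma 4.1.** *Let $0\le\omega<\omega_p$, let $u=\delta$ or $u=y$, and let $M,d>0$. Suppose that*

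* *the orbit $a_k^\circ$ of $a_0^\circ$ under $R$ stays in $(0,1)$ and tends to $r_+$;*
* *the matrix $J$ in (9), with $r=r_+$, has spectral radius less than 1.*

*Put $Z_k^\circ=(0,a_k^\circ,0,dI)$. For each $\eta'>0$ there is an $\eta>0$ with the following property. If $t_0\ne0$, $\|Z_0-Z_0^\circ\|<\eta$ and $|\mu_k|\le M$ for all $k$, then the iteration (1)–(3) is well defined, all $B_k$ are positive definite, and $\|Z_k-Z_k^\circ\|<\eta'$ for all $k$. The sequence $\{x_k\}$ is singular, and*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=r_+. \tag{17}$$

**Proof.** By Lemma 2.2, any fixed number of steps depends continuously on $Z_0$, uniformly in the parameters $\mu_k$. So it suffices to treat $a_0^\circ=r=r_+$.

Choose $\lambda<1$ and a norm for $v$ such that $r$, $|R'(r)|$ and $\|J\|$ are all less than $\lambda$. By Lemma 2.2, there are a constant $C$ and a neighbourhood of $(0,r,0,dI)$ in which

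$$|t_+|\le\lambda|t|,\qquad \|v_+\|\le\lambda\|v\|+C|t|,$$

$$|a_+-r|\le\lambda|a-r|+C(\|v\|+|t|),\qquad \|D_+-D\|\le C(\|v\|+|t|).$$

We take the neighbourhood so small that $\bar B$ is positive definite and $t_+/t>0$ in it.

Choose $\Gamma\ge1$ with $\lambda'=\lambda+2C/\Gamma<1$, and put

$$V=|a-r|+\Gamma\|v\|+\Gamma^2|t|.$$

Then $V_+\le\lambda'V$ and $\|D_+-D\|\le CV$. Hence $V+(1-\lambda')\|D-dI\|/C$ does not increase. If it is small at the start, the states stay in any prescribed neighbourhood of $(0,r,0,dI)$, and $V_k\to0$.

Thus $t_k\to0$ and $\zeta_k\to0$, so the sequence is singular. By (8), $t_{k+1}/t_k\to r$, which gives (17). □

We first apply the lemma to the choice $u_k=\delta_k$.

**Theorem 4.2.** *Suppose that (A1) and (A2) hold. Let $0\le\omega<\omega_p$, $u_k=\delta_k$ and $|\mu_k|\le M$. In each of the following cases, all $B_k$ are positive definite, $\{x_k\}$ is singular, and (17) holds.*

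(a) *The number $K$ is arbitrary, $x_0\in\mathcal V(K)$ is sufficiently close to $x^*$, $B_0=B_1=G(x_0)$, and (3) is used for $k\ge1$.*

(b) *The numbers $K,\eta>0$ are sufficiently small, $x_0\in\mathcal V(K)$, $\|x_0-x^*\|<\eta$, $(1-\eta)G(x_0)\preceq B_0\preceq(1+\eta)G(x_0)$, and (3) is used for all $k\ge0$.*

*The fraction of the level set $\{f\le f(x^*)+c\}$ covered by (a) tends to 1 as $c\downarrow0$. From the same starting points, Newton's method converges with ratio $\nu$. If $\omega>14/15$, then $r_+<\nu$. In particular, these conclusions hold for $\omega=1$ whenever $p\le38$.*

**Proof.** For $u=\delta$ and $d=1$ we have $\kappa=0$ in (9), so $J$ is nilpotent. By Lemma 2.1, uniformly for $x_0\in\mathcal V(K)$,

$$\bar g_0=(1,\zeta_0)+O(t_0),\qquad t_0^{-p}S_{t_0}G(x_0)S_{t_0}=\operatorname{diag}(m,I)+O(t_0).$$

In case (b), $Z_0$ is therefore as close as we wish to $(0,\nu,0,I)$, and Lemmas 3.1 and 4.1 apply.

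In case (a) the first step is a Newton step. It gives

$$t_1=(\nu+O(t_0))\,t_0,\qquad \zeta_1=O(t_0). \tag{18}$$

For later use, let $B_1=G(x_0)/d$ with $1\le d\le9/4$. The rescaling (10) gives

$$Z_1=(0,a^\circ,0,dI)+O(t_0),\qquad a^\circ=1-d\,\nu^{p-2}/m. \tag{19}$$

Since $\nu^{p-2}\le4/9$, we have $a^\circ\in[\nu,1)$. With $d=1$, Lemmas 3.1 and 4.1 apply from $k=1$.

The statement on level sets follows from (5). Iterating (18) gives the ratio of Newton's method. The last two statements follow from Lemmas 3.1 and 3.2(a) and Theorem 3.3. □

In both cases $\sup_k\|B_k-G^*\|$ can be made arbitrarily small by tightening the conditions on the start. Indeed, $\bar B_k$ is bounded, its lower right block stays close to $I$, and

$$B_k=\operatorname{diag}(t_k^{q-1},A^{1/2})\,\bar B_k\operatorname{diag}(t_k^{q-1},A^{1/2}).$$

For $u_k=y_k$ the correction acts on the variables $z$ as well, and we need a different value of $d$.

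**Theorem 4.3.** *Suppose that (A1) and (A2) hold with $p\le38$. Let $\omega=1$, $u_k=y_k$ and $|\mu_k|\le M$. There is a nonempty open set $\mathcal D_p\subset(1,9/4)$, depending only on $p$, such that for $d\in\mathcal D_p$ the conclusions of Theorem 4.2(a) hold with $B_0=G(x_0)$ and $B_1=G(x_0)/d$. For $p=4$ one can take $d=4/3$.*

**Proof.** Let $r=r_+$, and let $\mathcal D_p$ be the set of $d\in(1,9/4)$ for which $J$ has spectral radius less than 1. By (19) and Lemmas 3.1 and 4.1, it suffices to show that $\mathcal D_p$ is nonempty. The eigenvalues of $r^qJ$ are the roots of

$$\lambda^2-(1-d+\kappa)\lambda+\kappa,\qquad \kappa=r(1-P(r)d). \tag{20}$$

Put $d_0=\big((1-r^m)/r^{q-1}\big)^2$. At $d=d_0$ we have $\kappa=r^p$.

Since $r<\nu$, Lemma 3.2(c) gives $d_0>1$. By Theorem 3.3, $r^m>1/4$, and hence $r^{q-1}>1/2$. It follows that $d_0<9/4$. It also follows that $2r^m+r^{q-1}>1$, which is equivalent to $d_0<(1+r^q)^2$.

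Thus $|1-d_0+r^p|<2r^q$, and the roots of (20) are nonreal at $d_0$. For $d$ slightly larger than $d_0$ they remain nonreal and have modulus $\sqrt\kappa<r^q$.

For $p=4$ and $d=4/3$ we have $r=0.64969\ldots$ and $\kappa=0.1458\ldots$. The roots are nonreal, and $\kappa<r^4=0.1781\ldots$. □

Two remarks connect these theorems with the algorithms tested in [14].

**Remark 4.4** (line searches). Let $\omega=1$ and $p\le38$. By the proof of Lemma 3.1 and (19), the values $a$ on the limiting orbits above lie in $[r_+,\,1-1/(em)]$. So $1/4<a^m<0.7$. At a state $(0,a,0,dI)$,

$$\frac{g_{k+1}^T\delta_k}{g_k^T\delta_k}=a^m,\qquad \frac{f_k-f_{k+1}}{-g_k^T\delta_k}=\frac1p\sum_{j=0}^ma^j\ge a^{m/2}>\frac12,\qquad \frac{\delta_k^T\hat y_k}{\delta_k^Ty_k}=\beta(a)\ge P(r_+)>\frac13.$$

In the initial Newton step, the variables $z$ average the first two quotients with $0$ and $1/2$, respectively.

For sufficiently close starts, all unit steps therefore satisfy the Wolfe conditions with $\rho\le1/2$ and $\sigma\ge0.7$. This includes the values $0.01$ and $0.9$ used in [14], and the safeguard on $\theta_k$ used there is never active. The theorems thus apply to such line search methods when the unit step is tried first.

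**Remark 4.5** (the SR1 update). This update has $\mu_k=1/(1-\delta_k^TB_k\delta_k/\delta_k^T\hat y_k)$. On a limiting orbit, $\delta^T\hat y/\delta^TB\delta=\beta(a)(1-a^m)$ stays in a compact subset of $(0,1)$. By induction and Lemma 4.1, $\mu_k$ stays bounded, so both theorems cover SR1.

## 5. Lower bounds

The results of this section do not depend on the updating formula. They use only (1), (2) and the symmetry of $B_k$.

**Theorem 5.1.** *Suppose that (A1) and (A2) hold, that $\omega>14/15$, and that each $u_k$ is one of $\delta_k$, $y_k$, $g_k$. Let a singular sequence satisfy (1) and (2) for all large $k$, with arbitrary symmetric matrices $B_k$. If its Q-factor is at most $\nu$, then $\omega\le\omega_p$ and*

$$\liminf_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\ge r_->0. \tag{21}$$

*In particular, no such singular sequence converges Q-superlinearly. If $\omega=1$ and $p\ge40$, every such singular sequence has Q-factor larger than $\nu$.*

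**Proof.** Put $r_k=t_{k+1}/t_k$. We have $\zeta_k\to0$ and $\limsup|r_k|\le\nu$. The symmetry of $B_{k+1}$ gives

$$\hat y_k^T\delta_{k+1}=\delta_k^TB_{k+1}\delta_{k+1}=-g_{k+1}^T\delta_k. \tag{22}$$

Scale all four vectors with $t=t_k$. The points $x_k$, $x_{k+1}$, $x_{k+2}$ become

$$(1,\zeta_k),\qquad (r_k,\ r_k^q\zeta_{k+1}),\qquad (r_kr_{k+1},\ (r_kr_{k+1})^q\zeta_{k+2}).$$

For each permitted $u_k$, we can take $\bar u_k$ with second block tending to zero and first component bounded away from zero. Lemma 2.1 and (7) then give

$$\bar\delta_k=(r_k-1,0)+o(1),\qquad \tilde y_k=\beta(r_k)(r_k^m-1,0)+o(1).$$

For the other two vectors we need errors that are small relative to $r_k$. The identity $F_t(r\tau,r^q\zeta)=r^pF_{rt}(\tau,\zeta)$ implies

$$\nabla F_t(r,r^q\zeta)=\operatorname{diag}(r^m,r^qI)\,\nabla F_{rt}(1,\zeta).$$

Therefore

$$\bar\delta_{k+1}=r_k\big[(r_{k+1}-1,0)+o(1)\big],\qquad \bar g_{k+1}=r_k\big[(r_k^{p-2},0)+o(1)\big].$$

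Substitute into (22) and divide by $r_k$. Every limit point $(a,a')$ of $(r_k,r_{k+1})$ then satisfies

$$\beta(a)(1-a^m)(1-a')=a^{p-2}(1-a). \tag{23}$$

The right side is nonnegative because $p$ is even, so $\beta(a)\ge0$. By Lemma 3.2(b), $\beta<0$ on $[-\nu,0]$. Hence $a>0$, and (23) gives $\beta(a)>0$ and $a'=R(a)$.

Now choose the limit point with $a=\liminf r_k$. Then $R(a)\ge a$, and (12) gives $\Omega_p(a)\ge\omega$. Thus $\omega\le\omega_p$. Since $\Omega_p(0)\le2/3<\omega$, the equation $\Omega_p(r)=\omega$ has a root in $(0,a]$, which proves (21). The last statement follows from Theorem 3.3. □

The bound (21) is attained. For $f(t)=t^p/p$ and $B_0=t_0^{p-2}/(1-r_-)$, every error ratio equals $r_-$.

We can now identify the weights that work for all orders at once.

**Corollary 5.2.** *Let $\omega\ge0$ and $u_k=\delta_k$. The following statements are equivalent.*

(i) *For every $f$ satisfying (A1) and (A2), the iteration started as in Theorem 4.2(a) produces a singular sequence with Q-factor less than $\nu$.*

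(ii) *$14/15<\omega\le\omega_\infty$.*

**Proof.** Under (ii), Theorem 3.3 gives $\omega<\omega_p$ for all $p$, and Theorem 4.2 gives (i).

If $\omega\le14/15$, take $p=4$. The ratio in Theorem 4.2 is then at least $\nu$, by Lemmas 3.1 and 3.2(a).

If $\omega>\omega_\infty$, then $\omega>\omega_p$ for large $p$, and Theorem 5.1 excludes (i). □

The local analysis in [14] works by keeping $B_k$ close to $G^*$. For $u_k=\delta_k$, this closeness survives in Theorem 4.2. The next result shows that for $u_k=y_k$ it conflicts with the faster ratio, even on the model function $F_0$.

**Proposition 5.3.** *Let $f(t,z)=t^p/p+\|z\|^2/2$, $\omega>14/15$ and $u_k=y_k$. There is an $\eta>0$ with the following property. Suppose that a singular sequence satisfies (1) and (2) for all large $k$, with symmetric matrices such that $\|B_k-G^*\|\le\eta$. If $\|x_{k+1}\|/\|x_k\|$ tends to a limit $r\le\nu$, then $z_k=0$ for all large $k$.*

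**Proof.** The proof of Theorem 5.1 shows that $t_{k+1}/t_k\to r$, that $r\in\{r_-,r_+\}$, and that $\hat y_k=\beta_ky_k$ with $\beta_k\to P(r)$.

Let $C_k$ be the lower right block of $B_k$. Eliminate the lower left block between the equations $B_k\delta_{k-1}=\hat y_{k-1}$ and $B_k\delta_k=-g_k$. This gives

$$C_k(z_{k+1}-z_k)=-z_k+\frac{t_{k+1}-t_k}{t_k-t_{k-1}}\,(C_k-\beta_{k-1}I)(z_k-z_{k-1}).$$

Put $\kappa=r(1-P(r))$. Since $\|C_k-I\|\le\eta$, for large $k$ we have

$$z_{k+1}=\kappa(z_k-z_{k-1})+O\big(\eta(\|z_k\|+\|z_{k-1}\|)\big),$$

with a constant that depends only on $p$ and $\omega$.

By Lemma 3.2(c), $r^p<\kappa<1$. The roots of $\lambda^2-\kappa\lambda+\kappa$ are therefore nonreal, with modulus $\sqrt\kappa>r^q$. In a suitable norm, the unperturbed recurrence multiplies the length of $(z_k,z_{k-1})$ by exactly $\sqrt\kappa$.

For small $\eta$, the perturbed recurrence thus multiplies this length by at least a fixed number larger than $r^q$. On the other hand, $z_k=o(|t_k|^q)$ and $|t_k|^{1/k}\to r$. Hence $z_k=0$ for all large $k$. □

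## 6. Numerical results

We report no new experiments. The entries of Table 1 are roots of $\Omega_p(r)=\omega$, together with Newton's ratio.

**Table 1.** Limiting error ratios

| $p$ | Usual equation ($\omega=0$) | Newton's method | Modified equation ($\omega=1$) |
|---|---|---|---|
| 4 | 0.7549 | 0.6667 | 0.6497 |
| 6 | 0.8567 | 0.8000 | 0.7772 |
| 8 | 0.8987 | 0.8571 | 0.8353 |

For $p=4$,

$$\Omega_4(r)=\frac{2(1-r^2-r^3)}{3(1-r)^2(1+r)}.$$

With $\omega=1$, the numbers $r_-\approx0.3738$ and $r_+\approx0.6497$ are the positive roots of $5r^3-r^2-3r+1$. The weight $1/3$ gives $r_+\approx0.7357$. As $\omega$ increases to $\omega_4\approx1.128$, the ratio $r_+$ decreases to about $0.551$. Asymptotically, the weight $\omega=1$ needs about 35% fewer iterations than the usual equation for a given reduction of the error.

We end with a comparison that is heuristic and is not part of the results proved above. By Table 1, the modified equation should save about $1.24\ln\Lambda$ iterations while the argument of a dominant quartic term shrinks by a factor $\Lambda$. Two of the test problems from [8] that are used in [14] begin in such a regime.

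* The variably dimensioned function with $n=8$ contains the terms $S^4+S^2$, where $S$ is affine in $x$. Initially $|S|=25.5$, and the two terms have equal curvature at $|S|=1/\sqrt6$. The predicted saving is $5.1$ iterations. The BFGS counts in [14, Table 2] are 19 and 14.
* Penalty function I with $n=4$ is dominated by $(\|x\|^2-1/4)^2$, and $\|x\|$ falls from $\sqrt{30}$ to about $1/2$. The predicted saving is $3.0$ iterations. The reported BFGS counts are 12 and 9.

This agreement suggests that, on these two problems, the observed gain comes mainly from the linearly convergent phase described by the map $R$.
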